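# Nonlinear Dependent Component Analysis with Few Channels: Sharp Identifiability Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work studies nonlinearity removal in post-nonlinear mixtures whose $K$ latent components lie in the probability simplex. Existing guarantees for this model need $M\ge K$ channels, twice differentiable functions, and data in which all components are active together. We remove these requirements and determine the exact number of channels needed. Suppose that each sample mixes at most $r$ components, that the mixing matrix is generic, and that the distortions are only continuous and invertible. For $r\ge3$, which includes the full simplex, the support of the data determines the distortions up to affine maps if and only if $M\ge3$, however large $K$ is. For $r=2$, the exact condition is $(M-1)(K-2)\ge3$. Among continuously differentiable functions with nonvanishing derivatives, two channels are necessary and sufficient for every $K\ge3$.**

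***Index Terms*—post-nonlinear mixture, probability simplex, underdetermined mixture, sparsity, identifiability**

## I. Introduction

Many unsupervised learning tasks describe each observation as a weighted average of a few unknown patterns. In hyperspectral unmixing, for example, the patterns are material spectra and the weights are abundances. The basic theoretical question is *identifiability*, that is, whether the data determine the patterns and the weights.

The question becomes harder when each sensor applies its own unknown distortion. This post-nonlinear mixture (PNM) model was first analyzed for independent components [1]. Weights that sum to one are dependent, and so need a different theory. Yang *et al.* [2] gave the first result, under a convexity condition on the learned functions. Lyu and Fu removed that condition in [3] and developed the theory further in [4], [5].

Three limitations remain. First, these results need at least as many channels as components. Second, they need an open set of latent vectors, whereas a real pixel often contains only two or three materials. Third, their proofs take second derivatives, although the model only assumes continuity.

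In this work, we replace the sum-to-one equation by a criterion that matches the shape of the data set. Our contribution is twofold. First, we prove nonlinearity removal with a number of channels that does not grow with $K$, without smoothness, and even when only pairwise mixtures are observed. Second, we show that all our channel counts, listed in Table I, are optimal.

**Table I.** Least number of channels for generic nonlinearity removal. Every larger $M$ also works. The results in [2]–[5] need $M\ge K$.

| Active components | Function class | $K=3$ | $K=4$ | $K\ge5$ |
|---|---|---|---|---|
| $3\le r\le K$ | continuous | 3 | 3 | 3 |
| $r=2$ | continuous | 4 | 3 | 2 |
| $2\le r\le K$ | $C^1$, nonzero derivative | 2 | 2 | 2 |

## II. Background

### A. Post-Nonlinear Mixtures on the Simplex

We consider the model
$$x=g(As),\qquad s\in\Delta_K^r, \tag{1}$$
where $A=[a_1,\dots,a_K]=(a_{iv})\in\mathbb R^{M\times K}$, the map $g=(g_1,\dots,g_M)$ acts element-wise, and each $g_i$ is continuous and invertible. For $2\le r\le K$, the latent domain is
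$$\Delta_K^r=\{s\in\mathbb R^K:\ s\ge0,\ \mathbf 1^\top s=1,\ \|s\|_0\le r\}. \tag{2}$$

As in [2], [3], we work with unlimited noiseless data, so that $\mathcal X=g(A\Delta_K^r)$ is available. Nothing is assumed about the law of $s$ except that its support is $\Delta_K^r$. For $r=K$, the set $\mathcal X$ is the closure of the data set in [3].

### B. Nonlinearity Removal: Prior Art

The criterion in [2]–[4] seeks invertible functions $f_i$ such that
$$\mathbf 1^\top f(x)=1,\qquad\forall x\in\mathcal X. \tag{3}$$
The null-space criterion in [5] drops the simplex structure, but it needs a tall $A$ and second derivatives.

The shape of the support has been used in other PNM models. Babaie-Zadeh *et al.* [6] separate two bounded independent sources by mapping their scatter plot to a parallelogram. Theis and Gruber [7] extend this approach for analytic distortions. Theis and Amari [8] prove identifiability for underdetermined mixtures of sparse sources, and Puigt *et al.* [9] use zones in which a single source is active.

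We borrow two ideas from these works: flat pieces of the support must remain flat, and a corner yields an equation $h(\lambda t)=\mu h(t)$. These works do not treat the simplex model, and to our knowledge they give no thresholds for merely continuous distortions.

## III. Proposed Approach

### A. Proposed Formulation

We look for the smallest linear model that reproduces the compensated data:
$$\begin{aligned}\min_{f,\ L,\ B\in\mathbb R^{M\times L}}\quad&L\\ \text{s.t.}\quad&f(\mathcal X)=B\Delta_L^r,\\ &f_i\text{ is continuous and invertible on }g_i(I_i),\ \forall i,\end{aligned}\tag{4}$$
where $I_i=[\min_va_{iv},\max_va_{iv}]$. The choice $f=g^{-1}$, $B=A$ is feasible. Hence a solution exists and has $L\le K$. The learner does not need to know $K$.

Write $h_i=f_i\circ g_i$. The result that we improve is the following.

**Theorem 1** (Lyu and Fu [3, Thm. 2], in the form of [4, Thm. 2]) *Let $r=K$ and $3\le K\le M\le K(K-1)/2$, and let $A$ have an absolutely continuous distribution. Almost surely, every solution of (3) for which the $h_i$ are twice differentiable makes all $h_i$ affine.*

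The statement in [3] has no upper bound on $M$. It is shown in [4, Thm. 3] that (3) needs this bound, and larger $M$ is handled there by imposing (3) on groups of $K$ channels. The lower bound is also intrinsic to (3). If $M<K=r$, then $\mathcal X$ has interior points and (3) has no solution. A different criterion is therefore necessary.

We use the following conventions. Changing the signs of some $f_i$ and of the corresponding rows of $B$, we take every $h_i$ to be increasing. We extend $h$ to an element-wise homeomorphism of $\mathbb R^M$.

Almost surely, the entries of $A$ are algebraically independent over $\mathbb Q$. **We assume this throughout Section III.** It implies:

- **(G1)** For $k\le M$, any $k+1$ columns of $A$, restricted to any $k$ rows, are affinely independent. In particular, each row has distinct entries, and no three columns are collinear in any two channels.
- **(G2)** For fixed $v$, the numbers $|a_{iw}-a_{iv}|$, with $1\le i\le M$ and $w\ne v$, are multiplicatively independent.

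An *edge* is a segment $[a_v,a_w]$. The *$i$th range* of a set is its projection onto coordinate $i$. A function is *locally piecewise affine* on an open interval if it has finitely many affine pieces on each compact subinterval. An interior point at which its slope changes is a *break*.

Finally, an arc contained in finitely many lines is polygonal. Indeed, it visits each intersection point of the lines at most once, and stays on one line between these visits.

### B. Nonlinearity Removal

We first prove four lemmas. The first concerns flat pieces of dimension at least two, and uses the classical Pexider equation [10].

**Lemma 1** *Let $2\le k\le M-1$, and let $F$ be the convex hull of $k+1$ columns of $A$. If $h(F)$ lies in finitely many affine subspaces of dimension at most $k$, then each $h_i$ is locally piecewise affine on the interior of the $i$th range of $F$.*

*Proof:* Keep only $k+1$ channels, including $i$. By (G1), $F$ now spans a hyperplane on which any $k$ coordinates vary freely. The set $h(F)$ lies in finitely many hyperplanes $\Pi_n$.

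The closed sets $F\cap h^{-1}(\Pi_n)$ cover $F$, so the union $U$ of their interiors in $\operatorname{aff}F$ is dense in $F$. Discard those with empty interior; the others still cover $F$. The normal of a remaining $\Pi_n$ has no zero entry, because any $k$ coordinates vary freely and the $h_j$ are injective.

Near a point $y\in U$, freeze all but three coordinates. The equation of $\Pi_n$ becomes $p(t)+q(t')=m(t+t')$ for small $t,t'$, where $p,q,m$ are the three functions $h_j$ up to invertible affine changes of argument and value. Integration over $t'$ shows that $p$ is $C^1$ near zero, and then so are $m$ and $q$. Thus $p'(t)=q'(t')$, and all three are affine near zero. Hence each $h_j$ is affine near every point of a dense subset of the $j$th range of $F$.

Now let $z$ be interior to the $i$th range, and let $j\ne i$. Since $k\ge2$, there is a relative interior point $y$ of $F$ with $y_i=z$ and with $h_j$ affine near $y_j$. Take a short segment in $F$, centered at $y$, along which only coordinates $i$ and $j$ vary. Its image lies in a plane that meets each $\Pi_n$ in a line, so the image is polygonal. Thus $h_i$ is piecewise affine near $z$. ∎

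When $r=2$, the data are one-dimensional and this argument is unavailable. The next lemma obtains regularity from a count of cycles.

**Lemma 2** *Let $(M-1)(K-2)\ge3$. If $h(A\Delta_K^2)$ lies in finitely many lines, then each $h_i$ has finitely many affine pieces on $I_i$.*

*Proof:* Put $\pi_i^{vw}(t)=a_{iv}+t(a_{iw}-a_{iv})$ and $\varphi_i^{vw}=h_i\circ\pi_i^{vw}$ on $[0,1]$. The image of each edge is polygonal. Hence, for any $v\ne w$ and any $i,j$,
$$\varphi_j^{vw}=\Lambda\circ\varphi_i^{vw} \tag{5}$$
for some strictly monotone $\Lambda$ with finitely many affine pieces.

*Step 1: An equivalence relation.* Call $\varphi$ *tame* on an open interval $J$ if it is real-analytic with nonzero derivative outside a finite subset of $J$, and $\varphi''/\varphi'$ extends to an analytic function $N\varphi$ on $J$. By (5), neither the tameness of $\varphi_i^{vw}$ on $J$ nor the function $N\varphi_i^{vw}$ depends on $i$.

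Write $v\sim w$ if $v=w$ or if $\varphi_i^{vw}$ is tame on $(0,1)$. This relation is symmetric. To check transitivity, let $u\sim v\sim w$ be distinct, and define $\tau_i$ by $\pi_i^{uw}(\tau_i)=a_{iv}$. Then $\varphi_i^{uw}$ is tame on each component of $(0,1)\setminus\{\tau_i\}$. Since $\tau_1\ne\tau_2$ by (G1), the components for $i=1,2$ cover $(0,1)$, and so $u\sim w$.

If $v\sim w$ and $a_{iu}$ lies between $a_{iv}$ and $a_{iw}$, then $u\sim v$ by restriction. Thus every equivalence class is consecutive in the ordering of every row.

*Step 2: Two cycles force a power law.* Fix $v$ and a nonempty set $W$ of other indices. Define a bipartite graph $\Gamma(v,W)$ by linking each $w\in W$, for each $i$, to the *side*
$$(i,\sigma),\qquad\sigma=\operatorname{sgn}(a_{iw}-a_{iv}).$$
Only sides that receive a link are nodes. Give this link the length $\ell_{iw}=|a_{iw}-a_{iv}|$.

The *multiplier* of a closed walk is the product of the lengths traversed toward a side, divided by the product of those traversed away from a side. By (G2), the multiplier is an injective homomorphism on the integer cycle group. Call the graph *rich* if it is connected and has more links than nodes. Its cycle group then has rank at least two.

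Suppose that $\Gamma(v,W)$ is rich, and set $\psi_{i\sigma}(t)=|h_i(a_{iv}+\sigma t)-h_i(a_{iv})|$. If $w$ is linked to $(i,\sigma)$ and $(j,\sigma')$, then (5) gives
$$\psi_{j\sigma'}(\ell_{jw}t)=\kappa\,\psi_{i\sigma}(\ell_{iw}t)$$
for some $\kappa>0$ and all small $t>0$. Follow two independent closed walks from a fixed side, reversing them if needed. The function $\psi$ of that side then satisfies
$$\psi(e^{-p_n}t)=\mu_n\psi(t),\qquad n=1,2,$$
for small $t$, where $p_1,p_2>0$ and $p_1/p_2$ is irrational.

Let $\alpha=-(\log\mu_1)/p_1$ and $\chi(x)=\log\psi(e^{-x})+\alpha x$. For large $x$, the function $\chi$ has period $p_1$, and so is bounded. The constant difference $\chi(x+p_2)-\chi(x)$ must then be zero. The $p_1$-periodic extension of $\chi$ is continuous and has two incommensurable periods, so it is constant.

By connectivity, $\psi_{i\sigma}(t)=c_{i\sigma}t^\alpha$ near zero for every side, with one exponent $\alpha>0$. Hence $h_i$ is tame on a short interval on that side of $a_{iv}$, where
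$$(y-a_{iv})\,Nh_i(y)=\alpha-1. \tag{6}$$

*Step 3: A rich graph forces tame edges.* Let the rich graph have $m$ sides, let $n=|W|$, and let $n_0$ be the number of $w\in W$ with $w\sim v$. Let $\rho_{i\sigma}$ be the supremum of the lengths of open subintervals of $I_i$ that start at $a_{iv}$, point in direction $\sigma$, and on which $h_i$ is tame. By Step 2, $\rho_{i\sigma}>0$.

If $w\not\sim v$, then every side $(i,\sigma)$ linked to $w$ satisfies
$$\rho_{i\sigma}/\ell_{iw}=\sup\{t\le1:\ \varphi_i^{vw}\text{ is tame on }(0,t)\}.$$
The right side does not depend on $i$. Thus every closed walk that uses only such $w$ has multiplier one. Deleting the $n_0$ nodes equivalent to $v$ therefore leaves a forest, so
$$M(n-n_0)\le m+n-n_0-1.$$
Richness gives $Mn\ge m+n+1$. Subtracting, we obtain
$$(M-1)n_0\ge2. \tag{7}$$

*Step 4: All edges are tame.* Consider the $K$ graphs $\Gamma(v,\{w:w\ne v\})$. Together they have $MK(K-1)$ links and $K(K-1)+2M(K-1)$ nodes. The difference is
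$$(K-1)\big[(M-1)(K-2)-2\big]>0.$$
Hence some connected component $\Gamma(v,W)$ is rich. By (7), the class $C$ of this $v$ satisfies $(M-1)(|C|-1)\ge2$, that is, $M|C|>M+|C|$.

Suppose that $u\notin C$. By Step 1, in every row all of $C$ lies on one side of $u$. Thus $\Gamma(u,C)$ is complete bipartite, with $M|C|$ links and $M+|C|$ nodes. It is rich, so (7) makes $u$ equivalent to a member of $C$, a contradiction. All indices are therefore equivalent, and $h_i$ is tame on the interior of $I_i$.

*Step 5: The exponent is one.* By analyticity, (6) holds on the interior of $I_i$ for every $i$. Take distinct $u,w\ne v$, and define $\tau_i$ as in Step 1. Then
$$(t-\tau_i)\,N\varphi_i^{uw}(t)=\alpha-1,\qquad i=1,2.$$
Since $N\varphi_1^{uw}=N\varphi_2^{uw}$ and $\tau_1\ne\tau_2$, we get $\alpha=1$. By (6), $h_i''=0$ outside a finite set. ∎

The last two lemmas will be used to exclude breaks.

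**Lemma 3** *Let $M\ge2$, and let each $h_i$ have finite nonzero one-sided derivatives on $I_i$. If $h$ maps the three edges joining three columns onto segments, then each $h_i$ is affine on the $i$th range of this triangle.*

*Proof:* Fix any two channels and call them 1 and 2. Some vertex is the middle one in neither channel. After translations and reflections, this vertex is $0$, we have $h(0)=0$, and the other vertices $p,q$ have positive coordinates. For $t\in[0,1]$,
$$h_2(p_2t)=\kappa h_1(p_1t),\qquad h_2(q_2t)=\kappa'h_1(q_1t). \tag{8}$$
Since $p$ and $q$ are not proportional, (8) gives $h_1(\lambda t)=\mu h_1(t)$ for small $t\ge0$ and some $\lambda\in(0,1)$. Differentiating at zero gives $\mu=\lambda$. Thus $h_1(t)/t=h_1(\lambda^nt)/(\lambda^nt)\to h_1'(0+)$, and both functions are linear near zero.

Let $z_i\le\max(p_i,q_i)$ be maximal such that $h_i$ is linear on $[0,z_i]$. By (8), neither $\min(1,z_i/p_i)$ nor $\min(1,z_i/q_i)$ depends on $i$. They cannot both be less than one, since $p$ and $q$ are not proportional. So we may assume that $z_i\ge p_i$ for both $i$.

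If $p_i>q_i$ for some $i$, then the second minimum also equals one, and we are done. Otherwise $p$ is the middle vertex in both channels. The same argument started from $q$ shows that $h_i$ is affine on $[p_i,q_i]$. Thus $h_i(q_it)$ can break only at $t=p_i/q_i$. These two functions are proportional and $p_1/q_1\ne p_2/q_2$, so neither breaks. ∎

**Lemma 4** *Let $M\ge2$ and $h(A\Delta_K^2)=B\Delta_L^2$. If $h(a_v)$ is not a column of $B$, then $K$ is odd and $a_{iv}$ is the median of row $i$ for every $i$.*

*Proof:* Near any of its points, a finite union of segments consists of finitely many *branches* leaving that point. The homeomorphism $h$ matches the branches at $y$ with those at $h(y)$, and preserves the sign of the change in each coordinate. At a point that is not a column of $B$, the branches of $B\Delta_L^2$ come in opposite pairs. Hence exactly half of the $K-1$ branches at $a_v$ increase coordinate $i$. ∎

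This proof uses only that each row of $A$ has distinct entries and that no three columns are collinear. We now state the main result.

**Theorem 2 (Nonlinearity Removal)** *Consider model (1) with $2\le r\le K$. In (a) and (b), let $A$ have any absolutely continuous distribution.*

*(a) Suppose that*
$$r\ge3\ \text{ and }\ M\ge3,\qquad\text{or}\qquad r=2\ \text{ and }\ (M-1)(K-2)\ge3. \tag{9}$$
*Then, almost surely, for every $g$, every solution of (4) satisfies*
$$h_i(y)=c_iy+d_i,\qquad c_i\ne0,\quad y\in I_i,\quad i=1,\dots,M. \tag{10}$$

*(b) Suppose that $M\ge2$ and $K\ge3$. Then, almost surely, (10) holds at every feasible point of (4) for which each $h_i$ is $C^1$ on $I_i$ with nonvanishing derivative.*

*(c) Both conditions are sharp. If (9) fails, there is a nonempty open set of matrices $A$ for which, for every $g$, some solution of (4) violates (10). If $M=1$ or $K=2$, its $h_i$ can be chosen smooth with nonvanishing derivatives.*

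We prove (a) and (b) here, and (c) in Section IV.

***Proof of (a) for $r\ge3$.*** Let $k=\min(r,M)-1$, so that $2\le k\le M-1$. We define a family of $k$-dimensional simplices, called *sheets*, with union $\mathcal Z$.

- If $r\le M$, the sheets are the convex hulls of $r$ columns. Then $h(\mathcal Z)=B\Delta_L^r$.
- If $r>M$, Carathéodory's theorem gives $A\Delta_K^r=P:=\operatorname{conv}(A)$ and $B\Delta_L^r=P':=\operatorname{conv}(B)$. By (G1), $P$ is full-dimensional and its facets are simplices. These are the sheets, and $h(\mathcal Z)=\partial P'$.

In both cases, $h(\mathcal Z)$ lies in finitely many affine subspaces of dimension at most $k$.

*Step 1: Each $h_i$ is locally piecewise affine.* Fix $z$ in the interior of $I_i$, and let $\Sigma=\mathcal Z\cap\{y_i=z\}$, which is nonempty. Call a sheet *transversal* if it has vertices strictly on both sides of this level.

The transversal sheets cover $\Sigma$. Indeed, any other sheet can meet the level only in a column, and at most one column lies at that level. If $r\le M$, that column shares a sheet with the two extreme columns of row $i$. If $r>M$, then $\Sigma$ is a sphere of dimension $M-2\ge1$, so it has no isolated point and the claim follows by closure.

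Lemma 1 now shows that $h_i$ is locally piecewise affine on the interior of $I_i$.

*Step 2: A break creates a crease.* Suppose that $z$ is a break of $h_i$, and let $\Pi=\{y':y'_i=h_i(z)\}$. Call $y\in\Sigma$ *plain* if it is a relative interior point of a transversal sheet $F$, lies on no other sheet, and has no other coordinate at a break.

We claim that plain points are dense in $\Sigma$. There are countably many breaks, and by (G1) every $y_j$ with $j\ne i$ is nonconstant on the slice $F\cap\{y_i=z\}$. It remains to show that another sheet $F'$ meets this slice in a set of lower dimension.

Choose a vertex $a_v$ of $F$ that is not a vertex of $F'$, and two further vertices $a_p,a_q$ of $F$. The vector
$$\xi=(a_{iq}-a_{ip})(a_v-a_p)-(a_{iv}-a_{ip})(a_q-a_p)$$
is parallel to the slice. Let $\nu\ne0$ be normal to $F'$, with entries in the field generated over $\mathbb Q$ by the coordinates of the vertices of $F'$. Some $\nu_j$ with $j\ne i$ is nonzero, since $y_i$ varies on $F'$. The equation $\nu^\top\xi=0$ would then express $a_{jv}$ rationally in the other entries of $A$. Thus $\xi$ is not parallel to $F'$, which proves the claim.

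Let $y$ be plain, and let $V$ be the direction space of its sheet. Near $h(y)$, the set $h(\mathcal Z)$ equals $H_+\cup H_-$, where
$$H_\pm=h(y)+D_\pm\{u\in V:\pm u_i\ge0\}.$$
The positive diagonal matrices $D_\pm$ hold the one-sided slopes of $h$, and differ exactly in entry $i$.

If $D_+u=D_-u'$ with $u,u'\in V$ and $u_i\ne0$, then $u-u'$ is a nonzero multiple of $e_i$. But $e_i\notin V$, by (G1) and $k\le M-1$. Hence
$$D_+V\cap D_-V\subseteq e_i^\perp. \tag{11}$$
Let $E=(H_+\cup H_-)\cap\Pi$, an affine subspace of dimension $k-1$. From (11) we obtain:

> (∗) Every convex subset of $h(\mathcal Z)$ that has $h(y)$ in its relative interior lies in $E$, and hence in $\Pi$.

*Step 3: There is no break when $r\le M$.* If $K=r$, then $L\le r$, so $h(\mathcal Z)$ lies in one affine subspace of dimension $k$. This gives $D_+V=D_-V$, contrary to (11).

Let $K>r$. For plain $y$, write $h(y)$ as a convex combination, with positive weights, of at most $r$ affinely independent columns of $B$. By (∗), they lie in $E$, so there are at most $k=r-1$ of them. Thus $[h(y),b]\subseteq B\Delta_L^r$ for every column $b$. If $b\in\Pi$, an initial part of this segment lies in $E$, and so $b\in E$.

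Fix one plain point and its subspace $E$. We have shown that all columns in $\Pi$ lie in $E$, and that the image of every plain point is a convex combination of such columns. By density, $h(\Sigma)\subseteq E$.

Now take $r+1$ columns that include the two extremes of row $i$. They span a $(k+1)$-simplex whose boundary lies in $\mathcal Z$, so $\Sigma$ contains a topological $(k-1)$-sphere. By invariance of domain, this sphere cannot embed in $E\cong\mathbb R^{k-1}$, a contradiction.

*Step 4: There is no break when $r>M$.* Consider any break of any $h_i$, with its sets $\Sigma$ and $\Pi$. By (∗), for plain $y$ the smallest face of $P'$ containing $h(y)$ lies in $\Pi$. The union of the faces contained in $\Pi$ is closed, so the same holds for every $y\in\Sigma$.

We claim that $h$ maps each vertex $a_v$ of $P$ to a vertex of $P'$. Otherwise $h(a_v)$ is the midpoint of a segment in its smallest face. Coordinate $i$ is constant on this segment whenever $a_{iv}$ is a break of $h_i$ or an endpoint of $I_i$. For all other $i$, the function $h_i^{-1}$ is affine near $h_i(a_{iv})$. Thus $a_v$ is the midpoint of a segment in $P$, which is impossible.

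By minimality, $L$ is at most the number of vertices of $P$. Hence $P'$ has no vertices besides these images, and at most one of them lies in $\Pi$. But the faces contained in $\Pi$ cover the infinite set $h(\Sigma)$. This contradiction excludes breaks and proves (10). ∎

***Proof of (a) for $r=2$.*** By Lemma 2, each $h_i$ has finitely many affine pieces. By Lemma 4 and $L\le K$, one of the following holds.

1. The columns of $B$ are exactly the points $h(a_v)$.
2. $K$ is odd, some $a_m$ is the median in every row, and $h(a_m)$ is not a column. Besides the points $h(a_v)$ with $v\ne m$, the matrix $B$ has at most one further column. We call its preimage $y^*$, if it exists.

The image of an edge can bend only at $h(y^*)$. To see this, let $y\ne y^*$ be interior to an edge. Then $h(y)$ is not a column, so its branches come in opposite pairs. If $y$ lies on only one edge, the claim follows. If it lies on several, (G1) forces $M=2$. The planar homeomorphism $h$ preserves the cyclic order of the branches, so opposite branches remain opposite.

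In case 1, all edges therefore have straight images. Lemma 3, applied to a triangle containing the two extreme columns of row $i$, gives (10).

Consider case 2 with $K\ge5$. Call an edge *good* if it avoids $y^*$. No two bad edges share a vertex. Every interior level $z$ of $I_i$ is strictly crossed by two edges with a common vertex, and hence by a good edge. At most two of the remaining $K-2\ge3$ vertices are joined to its endpoints by bad edges. So it belongs to a triangle of good edges, and Lemma 3 shows that $h_i$ is affine near $z$.

Finally, consider case 2 with $K=3$, so that $M\ge4$. After affine changes and a permutation of the channels, the columns are $\mathbf 0,p,\mathbf 1$, with $0<p_1<\dots<p_M<1$. The set $A\Delta_3^2$ consists of the diagonal $[\mathbf 0,\mathbf 1]$ and the path $Q=[\mathbf 0,p]\cup[p,\mathbf 1]$. Each inner point of $Q$ satisfies $y_1<\dots<y_M$. At any point of $A\Delta_3^2$ other than $\mathbf 0,\mathbf 1,p,y^*$, the image is straight, so either all coordinates are at breaks or none is.

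Suppose that breaks exist, and let $z$ and $\bar z$ be the smallest and largest over all channels. If $z\mathbf 1\ne y^*$, then every $h_i$ breaks at $z$. The three distinct points of $Q$ with $y_2=z$, $y_3=z$ and $y_4=z$ all have $y_1<z$. They must all belong to $\{p,y^*\}$, which is impossible. Thus $y^*=z\mathbf 1$. Symmetrically, $y^*=\bar z\mathbf 1$, so $z=\bar z$.

If $h_i$ breaks at $z$, the point of $Q$ with $y_i=z$ has no other coordinate at a break, so it equals $p$. Hence only one channel has a break. Looking at two other channels shows that $h(Q)$ bends at $h(p)$. Then $h(p)$ is a column of $B$, contrary to case 2. ∎

***Proof of (b).*** A polygonal arc with a regular $C^1$ parametrization is a segment. For $r=2$, Lemma 3 therefore applies to every triangle. For $r\ge3$ and $M\ge3$, Step 1 of the proof of (a) uses only feasibility, and a $C^1$ function has no breaks.

It remains to treat $r\ge3$ and $M=2$. Each side of the polygon $P=\operatorname{conv}(A)$ is mapped to a segment. Thus $h_1'(y_1)/h_2'(y_2)$ is constant on each side, and by continuity on all of $\partial P$.

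Let $\gamma_1$ and $\gamma_2$ exchange the endpoints of the vertical and horizontal chords of $P$, respectively. The continuous function $u(y)=h_1'(y_1)$ is invariant under both, and hence under $T=\gamma_2\circ\gamma_1$. This orientation-preserving homeomorphism of $\partial P$ is the map studied by John [11]. It suffices to show that $u$ is constant.

We use Poincaré's classification [12, Ch. 11]. If such a circle homeomorphism has no periodic point, then all its orbits have the same $\omega$-limit set. Otherwise, for some $q\ge1$, every orbit of $T^q$ converges to a fixed point of $T^q$. In the first case, $u$ is constant. In the second, it is constant provided that $T^q$ has finitely many fixed points.

Suppose that there are infinitely many. Since $T^q$ is piecewise affine, it is the identity on an arc. Choose $y^0$ inside this arc so that its $2q$ successive images under $\gamma_1,\gamma_2$ avoid the vertices. In the affine parameter of the side containing $y^0$, the return map is $t\mapsto\beta t+\beta'$. For the given sequence of sides, $\beta$ and $\beta'$ are rational functions of $A$ over $\mathbb Q$. Algebraic independence makes $\beta=1$ and $\beta'=0$ identities in $A$.

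We contradict this by tilting one chord direction, an idea used in [13]. Apply the identities to the sheared polygon $\{(y_1+\epsilon y_2,y_2):y\in P\}$. Equivalently, keep $P$ and use chords of direction $(-\epsilon,1)$ in place of vertical ones. The resulting map satisfies $T_\epsilon^q(y^0)=y^0$ for small $\epsilon$.

However, turning a chord counterclockwise about one endpoint moves the other endpoint counterclockwise at positive speed. Since $\gamma_2$ reverses orientation and $T$ preserves it, the chain rule expresses $\partial_\epsilon T_\epsilon^q(y^0)$ at $\epsilon=0$, in counterclockwise arc length, as a sum of $q$ negative terms. This is a contradiction. ∎

### C. Latent Component Identification

Under (10), the identity $\mathbf 1^\top s=1$ gives
$$f(x)=\widetilde As,\qquad\widetilde A=\operatorname{Diag}(c)A+d\mathbf 1^\top.$$
The model is now linear, and the usual reasoning of sparse component analysis [14] applies.

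**Corollary 1** *In the setting of Theorem 2(a), suppose that $r\le M$ or $K=M+1$. Almost surely, every solution of (4) has $L=K$, and $B=\widetilde A$ up to a permutation of the columns. If also $M\ge\min(2r,K)-1$, then every $s\in\Delta_K^r$ is determined by its observation, up to the same permutation.*

*Proof:* We have $B\Delta_L^r=\widetilde A\Delta_K^r$ and $L\le K$. If $r>M$, then $K=M+1$ and this set is a simplex, whose $K$ vertices must be columns of $B$.

Let $r\le M$. The $(r-1)$-dimensional simplices spanned by columns of $B$ cover this set, since those of lower dimension are nowhere dense in it. The $(r-1)$-simplices of $\widetilde A$ have distinct affine hulls, so each such simplex $S$ of $B$ lies in a single one of them, say $F$. If $\widetilde a_v\in S$, then (G1) shows that $\widetilde a_v$ is a vertex of $F$, and hence of $S$. Thus all $K$ columns of $\widetilde A$ occur in $B$.

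Finally, two different preimages of one point would give an affine dependence among at most $\min(2r,K)\le M+1$ columns, contrary to (G1). ∎

For example, three channels identify any number $K\ge4$ of components from their pairwise mixtures. For $K\ge4$, the full simplex model is identified from $K-1$ channels, which is the least possible even without distortion.

## IV. Counterexamples

We now prove Theorem 2(c). Each example gives two models of the form (1) with the same $\mathcal X$ and with distortions that are not affinely related. Thus no other criterion based on $\mathcal X$ can improve Table I.

In the first two examples, we construct a non-affine element-wise homeomorphism $h$ that preserves $A\Delta_K^r$. This suffices: if $f$ solves (4), then so does $f\circ g\circ h\circ g^{-1}$, and the two cannot both satisfy (10).

*Example 1: $M=1$ or $K=2$.* Let each row of $A$ have distinct entries. Then $A\Delta_K^r$ is a single segment $[a_v,a_w]$. Take $h_i=\pi_i^{vw}\circ\phi\circ(\pi_i^{vw})^{-1}$, where $\phi$ is any non-affine increasing smooth diffeomorphism of $[0,1]$. Here $f=h\circ g^{-1}$ is itself optimal, with $L=2$.

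*Example 2: $M=2$, with either $r\ge3$ or $(K,r)=(3,2)$.* Let $a_1$ be strictly smallest and $a_K$ strictly largest in both rows, and let the columns not be collinear. The boundary of $P=\operatorname{conv}(A)$ consists of the graphs of two distinct increasing homeomorphisms $\eta_-\le\eta_+$ from $I_1$ to $I_2$. Put
$$h_1=\eta_-^{-1}\circ\eta_+,\qquad h_2=\eta_+\circ\eta_-^{-1}.$$
Then $h_2\circ\eta_\pm=\eta_\pm\circ h_1$, so $h$ preserves both $P$ and $\partial P$. The function $h_1$ fixes the endpoints of $I_1$ and is not the identity, so it is not affine.

*Example 3: $r=2$ and $(M,K)=(3,3)$ or $(2,4)$.* These are the remaining cases. We use self-similar functions in the manner of de Rham [15]. Let no three columns of $A$ be collinear, and let its rows order the columns as follows:
$$(M,K)=(3,3):\ 123,\ 231,\ 312;\qquad(M,K)=(2,4):\ 1234,\ 3142.$$
In both cases, every pair of columns is nonconsecutive in exactly one row. Choose $B\in\mathbb R^{M\times K}$ with the same orderings, such that its first row is not an affine image of the first row of $A$. Define $\tilde\pi_i^{vw}$ from $B$ as $\pi_i^{vw}$ was defined from $A$.

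Consider families $\phi=(\phi_{vw})_{v<w}$ of continuous nondecreasing maps of $[0,1]$ that fix both endpoints. They form a complete metric space under the supremum norm. For such a family, define $h_i^\phi$ on $I_i$ by imposing
$$h_i^\phi\circ\pi_i^{vw}=\tilde\pi_i^{vw}\circ\phi_{vw} \tag{12}$$
for the pairs that are consecutive in row $i$. Then set
$$(\mathcal S\phi)_{vw}=(\tilde\pi_i^{vw})^{-1}\circ h_i^\phi\circ\pi_i^{vw},$$
where $i$ is the row in which $v,w$ are nonconsecutive.

The map $\mathcal S$ is a contraction, because each gap between consecutive entries from $b_{iv}$ to $b_{iw}$ is shorter than $|b_{iw}-b_{iv}|$. At its fixed point, (12) holds for all rows and all pairs. Hence $h=h^\phi$ maps $A\Delta_K^2$ onto $B\Delta_K^2$.

Exchanging $A$ and $B$ gives another family $\tilde\phi$. By (12), the compositions $\tilde\phi_{vw}\circ\phi_{vw}$ form a fixed point of the construction for the pair $(A,A)$. By uniqueness, they are identities, so every $h_i$ is invertible.

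No column of $A$ is the median in every row, so Lemma 4 shows that $L=K$ is optimal. Thus $f=h\circ g^{-1}$ solves (4). Since $h_1(a_{1v})=b_{1v}$ for all $v$, the function $h_1$ is not affine. This completes the proof of Theorem 2. ∎

## V. Conclusion

We determined how many channels are needed to remove the distortions from generic simplex-structured post-nonlinear mixtures, at every sparsity level $r\ge2$. On the full simplex with $K\ge3$, the requirement $M\ge K$ becomes $M\ge3$, and no derivatives are needed. For pairwise mixtures, the exact threshold is $(M-1)(K-2)\ge3$. These results concern unlimited noiseless data. Finite-sample guarantees and efficient algorithms for (4) are not addressed here.
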